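\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{defi}[teor]{Definition}
\newtheorem{dyn}[teor]{Definition and Notation}
\newtheorem{ej}[teor]{Example}
\newtheorem{rem}[teor]{Remark}
\newtheorem{main}[teor]{Main Theorem}
\newtheorem{Reminder}[teor]{Reminder}
\newtheorem{algo}[teor]{Algorithm}

\newcommand\R{\mathbb R}
\newcommand\RX{\R[\underline{X}]}
\newcommand\cE{\mathcal E}
\newcommand\cW{\mathcal W}
\newcommand\sx{\mathsf x}
\newcommand\sy{\mathsf y}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\id{Id}

\title[Noncommuting truncated GNS operators]{Detecting minimal quadrature rules and optimality when the truncated GNS operators do not commute}
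\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A positive semidefinite linear form $L$ on the polynomials of degree at most $2d+2$, such as an optimal solution of a Lasserre relaxation, has truncated Gelfand--Naimark--Segal operators acting on a space of some dimension $t$. L\'opez Quijorna proved that they commute if and only if $L$ becomes flat after a change of its top degree moments, and if and only if $L$ has a quadrature rule of degree $2d+1$ with $t$ nodes. We extend this equivalence to operators that do not commute. The rank of a matrix of commutators defines a number $\kappa\geq0$, zero exactly in the commuting case, such that every rule has at least $t+\kappa$ nodes. We prove that a rule with $t+\kappa$ nodes exists if and only if a change of the top degree moments gives a positive semidefinite moment matrix of rank $t+\kappa$, and if and only if the commutators pass a test made of rank computations and one definiteness check. We assume neither that $L$ is generic nor that it comes from a measure. The rule is unique and is found by linear algebra. As consequences we extend the flatness theorem of Curto and Fialkow and obtain a certificate of optimality which, in many variables, can extract almost twice as many minimizers as commutativity allows. An example shows that the only hypothesis, a lower bound on the number of operators in the test, cannot be relaxed in general.
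\end{abstract}

\maketitle

\section{Notation}

Fix integers $n\geq1$ and $d\geq0$, and let $\RX:=\R[X_1,\ldots,X_n]$. The polynomials of degree at most $j$ form the space $\RX_j$, of dimension $s_j$. The homogeneous ones of degree $j$ form $\RX_{=j}$, of dimension $r_j$, with $r_{-1}:=0$. We call the elements of $\RX_{=1}$ \emph{directions}. Euclidean spaces are finite dimensional, $P^T$ is the adjoint of $P$, and $[P,Q]:=PQ-QP$.

A matrix indexed by exponents is \emph{generalized Hankel} if its $(\alpha,\beta)$ entry depends only on $\alpha+\beta$. A linear form $L\in\RX_{2d+2}^*$ is \emph{positive semidefinite} if its moment matrix $H_L:=(L(\underline X^{\alpha+\beta}))_{|\alpha|,|\beta|\leq d+1}$ is. A \emph{(quadrature) rule of degree $j$} for $L$ consists of distinct nodes $z_1,\ldots,z_N\in\R^n$ and weights $\lambda_1,\ldots,\lambda_N>0$ with $L(p)=\sum_i\lambda_ip(z_i)$ for all $p\in\RX_j$.

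We write $\Lambda=\bigoplus_j\Lambda^j$ for the real exterior algebra on generators $e_1,\ldots,e_m$. Its product is written without a wedge, and $e_I$ is the ordered product of the $e_i$ with $i\in I$. For a vector space $F$ we put $F^{[j]}:=F\otimes\Lambda^j$, and $F^{[-1]}:=0$.

\section{Introduction}

For $f,g_1,\ldots,g_\nu\in\RX_{2d+2}$ consider the problem
\[
(P)\qquad\text{minimize } f(x)\text{ over } S:=\{x\in\R^n\mid g_1(x)\geq0,\ldots,g_\nu(x)\geq0\},
\]
with infimum $P^*$. Lasserre's relaxation $(P_{2d+2})$ \cite{Las} minimizes $L(f)$ over the $L\in\RX^*_{2d+2}$ that satisfy $L(1)=1$ and $L(h^2g)\geq0$ whenever $g\in\{1,g_1,\ldots,g_\nu\}$ and $\deg(h^2g)\leq2d+2$. Its value is at most $P^*$. One proves equality, and finds minimizers, by producing a quadrature rule with nodes in $S$ for an optimal $L$.

From here on $L\in\RX_{2d+2}^*$ is positive semidefinite and $L(1)>0$. Its \emph{GNS truncation} is the euclidean space
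\[
T:=\RX_d/\{p\in\RX_d\mid L(p^2)=0\},\qquad\langle\overline p,\overline q\rangle:=L(pq),\qquad t:=\dim T.
\]
The \emph{truncated GNS operator} of a direction $w$ is the symmetric endomorphism $M_w$ of $T$ with $\langle M_w\overline p,\overline q\rangle=L(wpq)$. It is well defined by the Cauchy--Schwarz inequality. Since $H_L\succeq0$, we can separate the monomials of degree $d+1$ and write
\[
H_L=\begin{pmatrix}A&AW\\W^TA&*\end{pmatrix},\qquad\rk A=t,
\]
and $W^TAW$ does not depend on the choice of $W$. The form $L$ is \emph{flat} if $\rk H_L=t$. Our starting point is the main result of L\'opez Quijorna.

\begin{Reminder}[{\cite[6.1, 6.2 and 6.4]{LQ}}]\label{source}
These four statements are equivalent: the operators $M_w$ commute; some flat positive semidefinite form agrees with $L$ on $\RX_{2d+1}$; the matrix $W^TAW$ is generalized Hankel; $L$ has a rule of degree $2d+1$ with $t$ nodes.
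\end{Reminder}

We show that this is the case $\kappa=0$ of an equivalence in which a number $\kappa$ measures the failure of commutativity.

\begin{dyn}\label{def}
Let $1\leq a<m$ and let $\ell=(\ell_1,\ldots,\ell_m)$ be a tuple of directions. With $M_i:=M_{\ell_i}$, define
\[
K_\ell:T\otimes\Lambda\to T\otimes\Lambda,\qquad u\otimes\omega\mapsto\sum_{i<j}[M_i,M_j]u\otimes e_ie_j\omega,
\]
and put
\[
R_\ell:=K_\ell\big(T^{[a-1]}\big),\qquad\cE_\ell:=\{x\in T^{[1]}\mid x\Lambda^a\subseteq R_\ell\},\qquad
\kappa=\kappa_{a,m}(L):=\frac{\max_\ell\dim R_\ell}{\binom ma}.
\]
A tuple attaining the maximum is called \emph{maximal}. The maximal tuples form a nonempty Zariski open set. We call $K_\ell$ \emph{free} if the multiplication map $\cE_\ell\otimes\Lambda^a\to R_\ell$ is bijective.

Suppose that $K_\ell$ is free and $m\geq2a+1$. Choose a basis $x_1,\ldots,x_k$ of $\cE_\ell$, and let $J_i:\R^k\to T$ send the $\mu$-th unit vector to the coefficient of $e_i$ in $x_\mu$. By Proposition \ref{gauss} below, the linear system
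\begin{equation}\label{sigma}
[M_i,M_j]=J_j\Sigma J_i^T-J_i\Sigma J_j^T\qquad(1\leq i<j\leq m)
\end{equation}
has exactly one solution $\Sigma\in\R^{k\times k}$, and this solution is symmetric. We call $K_\ell$ \emph{positive} if it is free and $\Sigma$ is positive definite. This does not depend on the basis.
\end{dyn}

\begin{teor}\label{intro}
Let $a\geq1$, $m\geq2a+2$ and $\kappa=\kappa_{a,m}(L)$. Every rule of degree $2d+1$ for $L$ has at least $t+\kappa$ nodes. One with exactly $t+\kappa$ nodes exists if and only if $K_\ell$ is positive for all maximal $\ell$, and if and only if $W^TAW+Q$ is generalized Hankel for some $Q\succeq0$ of rank $\kappa$. Such a rule is unique. If $\rk H_L=t+\kappa$, then it exists and has degree $2d+2$.
\end{teor}
\begin{proof}
Combine Proposition \ref{bound}, Main Theorem \ref{main} and Corollary \ref{cf}.
\end{proof}

The operators commute exactly when $\kappa=0$. In that case $R_\ell$ and $\cE_\ell$ vanish and $K_\ell$ is trivially positive, so Theorem \ref{intro} contains Reminder \ref{source}. Commuting operators never give more than $s_d$ nodes. For fixed $d\geq1$ and $\varepsilon>0$, a suitable fixed $a$, and large $n$, the new equivalence covers generic rules with up to $(2-\varepsilon)s_d$ nodes (Proposition \ref{range}).

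\begin{ej}
Let $n=m=4$ and $a=1$. Changing $\ell$ by an invertible matrix changes $K_\ell$ by an automorphism of $\Lambda$, so it is enough to examine $\ell=(X_1,\ldots,X_4)$.

Let $d=3$ and let $L$ be the mean value over $\{\pm1\}^4$. Then $t=15$ and $[M_i,M_j]=u_ju_i^T-u_iu_j^T$, where the $u_i$ are the orthonormal classes of the monomials $\prod_{j\neq i}X_j$. Here $\cE_\ell$ is spanned by $\sum_iu_ie_i$, the map $K_\ell$ is free, $\kappa=1$ and $\Sigma=1$. Thus the test detects the $16$ nodes, whereas the conditions of Reminder \ref{source} fail.

Now let $d=1$ and let $L$ come from the standard normal distribution. Then $t=5$ and $[M_i,M_j]=u_iu_j^T-u_ju_i^T$ with $u_i=\overline{X_i}$. Again $K_\ell$ is free and $\kappa=1$, but $\Sigma=-1$, and there is no rule of degree $3$ with $6$ nodes. So the sign condition is needed.
\end{ej}

Let us place the theorem among earlier results. For positive definite forms, the link between commutativity and rules with $t$ nodes goes back to Mysovskikh, Xu and Putinar, see \cite{DX,Put}. The number $t+\kappa_{1,2}$ is M\"oller's lower bound \cite{Mol,Put}. In two variables the rules attaining it are described by common zeros of orthogonal polynomials, see \cite{Xu}. Degani, Schiff and Tannor \cite{DST} identified rules of any size with commuting extensions of the $M_w$ that satisfy a compatibility condition. Both descriptions leave a nonlinear system to be solved. On the side of moment matrices, flat forms have a rule \cite{CF}, and this is the basis of the extraction method in \cite{HL}. Nearly flat data are studied in \cite{KPV}, homogeneous forms whose rank is small in terms of the degree in \cite{Ble}, and bivariate forms with $\rk H_L=t+1$, under further conditions, in \cite{CEIZ}.

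The closest methods come from tensor decomposition. The map $K_\ell$ is the commutator version of a Koszul flattening, and the lower bound on the number of nodes is in essence due to Strassen \cite{Str} and to Landsberg and Ottaviani \cite{LO}. Decomposition algorithms are built on such flattenings in \cite{OO}, and on moment matrix extension in \cite{SLK}. Koiran \cite{Koi} proved that rank conditions on the commutators of three matrices of size $t$ allow essentially at most one commuting extension of a prescribed size, up to $4t/3$. His algorithm builds the only candidate and then checks whether it commutes. Kothari, Moitra and Wein \cite{KMW} reach rank $(2-\varepsilon)t$ for $t\times t\times t$ tensors with generic components, and apply this to commuting extensions. Our uniqueness statement and the factor $2-\varepsilon$ are the counterparts of these results for quadrature rules. In these works, however, the decomposition is either assumed to exist or verified after it has been computed. Our main contribution is its \emph{existence}: it is forced by the commutators, or by a single positive semidefinite moment matrix of the right rank. The theorem does not determine the least number of nodes when the bound is not attained.

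Section 3 translates the problem into operator equations, and Section 4 solves them in the exterior algebra. Section 5 treats the lower bound, uniqueness and the number of nodes that can be reached. The equivalence is proved in Section 6 and applied to $(P)$ in Section 7. Section 8 contains problems for which the new certificate succeeds while the earlier one fails, and a counterexample for $(a,m)=(1,3)$.

\section{Formulation of the problem}

\begin{defi}
A \emph{completion} of $L$ is a positive semidefinite $\hat L\in\RX^*_{2d+2}$ that agrees with $L$ on $\RX_{2d+1}$. Its \emph{rank} is $\rk H_{\hat L}$.
\end{defi}

The form $L$ is a completion of itself. A rule of degree $2d+1$ with $N$ nodes, evaluated on $\RX_{2d+2}$, is a completion of rank at most $N$.

\begin{lem}\label{schur}
The completions of rank $t+k$ correspond bijectively to the matrices $Q\succeq0$ of rank $k$ for which $W^TAW+Q$ is generalized Hankel.
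\end{lem}
\begin{proof}
Changing the moments of degree $2d+2$ means replacing the lower right block of $H_L$ by any generalized Hankel matrix. If we write this block as $W^TAW+Q$, the new moment matrix is congruent to the block diagonal matrix with blocks $A$ and $Q$.
\end{proof}

Fix a linear right inverse $\sigma:T\to\RX_d$ of $p\mapsto\overline p$.

\begin{lem}\label{blocks}
Let $\hat L$ be a completion of rank $t+k$. There are a euclidean space $E$ of dimension $k$ and linear maps $b_w:\RX_d\to E$, depending linearly on the direction $w$, such that
\begin{equation}\label{top}
\hat L(vwpq)=\langle M_v\overline p,M_w\overline q\rangle+\langle b_v(p),b_w(q)\rangle
\end{equation}
for all directions $v,w$ and all $p,q\in\RX_d$. The maps $B_w:=b_w\circ\sigma$ satisfy
\begin{align}
[M_v,M_w]\overline p&=B_w^Tb_v(p)-B_v^Tb_w(p),\label{gp}\\
[M_v,M_w]&=B_w^TB_v-B_v^TB_w.\label{g}
\end{align}
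\end{lem}
\begin{proof}
The space $V:=\RX_{d+1}/\{p\mid\hat L(p^2)=0\}$, with inner product $\hat L(pq)$, has dimension $t+k$ and contains $T$ isometrically. Let $E$ be the orthogonal complement of $T$. The class of $wp$ has component $M_w\overline p$ in $T$, and we let $b_w(p)$ be its component in $E$. This gives \eqref{top}. The left side of \eqref{top} is symmetric in $v$ and $w$. Exchanging them, subtracting, and letting $q$ run through $\sigma(T)$ gives \eqref{gp}. Taking $p\in\sigma(T)$ gives \eqref{g}.
\end{proof}

\begin{defi}
A \emph{commuting extension} of a family $(M_i)$ of symmetric endomorphisms of $T$ is a family of commuting symmetric endomorphisms
\begin{equation}\label{ext}
Y_i=\begin{pmatrix}M_i&B_i^T\\B_i&C_i\end{pmatrix}
\end{equation}
of an orthogonal sum $T\oplus E$. The upper left block of an endomorphism of $T\oplus E$ is its \emph{compression}. Two extensions are \emph{equivalent} if they are conjugate by $\id_T\oplus O$ for a bijective isometry $O$. For the family of all $M_w$ we require $Y_w$ to be linear in $w$.
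\end{defi}

\begin{rem}\label{ruleext}
A rule of degree $2d+1$ with $N$ nodes gives a commuting extension of $(M_w)$ with $\dim E=N-t$. Take the functions on the nodes, with the inner product given by the weights, and let $Y_w$ be multiplication by $w$. The equivalence class of this extension determines the rule: the nodes are the joint eigenvalues, and the weights are the squared norms of the components of $\overline1$ in the joint eigenspaces.
\end{rem}

The upper left block of $[Y_v,Y_w]=0$ is exactly \eqref{g}. Our task is therefore to solve \eqref{g} starting from the commutators, and to show that the other block equations can then be solved as well.

\section{The commutators of the truncated GNS operators}

In this section $M_1,\ldots,M_m$ are arbitrary symmetric endomorphisms of a euclidean space $T$, and $1\leq a<m$. We use Definition \ref{def} without the index $\ell$.

\begin{dyn}
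Let $F,G$ be euclidean spaces. A \emph{$\Lambda$-map of degree $h$} from $F$ to $G$ is an element of $\operatorname{Hom}(F,G)\otimes\Lambda^h$. Such maps are multiplied by $(P\otimes\omega)(Q\otimes\eta)=PQ\otimes\omega\eta$. We regard $F^{[j]}$ as the space of $\Lambda$-maps of degree $j$ from $\R$ to $F$. Thus a $\Lambda$-map acts on $F\otimes\Lambda$ from the left, and commutes with multiplication by $\Lambda$ from the right. We put
\[
(P\otimes e_{i_1}\cdots e_{i_h})^*:=P^T\otimes e_{i_h}\cdots e_{i_1},
\]
so that $(PQ)^*=Q^*P^*$ for $\Lambda$-maps $P,Q$. A $\Lambda$-map $B=\sum_iB_ie_i$ from $T$ to $E$ is \emph{regular} if $B(T^{[a-1]})=E^{[a]}$. A commuting extension \eqref{ext} of $(M_1,\ldots,M_m)$ is \emph{regular} if $\sum_iB_ie_i$ is.
\end{dyn}

The pairing $F^{[j]}\times F^{[m-j]}\to\Lambda^m\cong\R$, $(x,y)\mapsto x^*y$, is perfect, and $(Px)^*y=x^*(P^*y)$. Hence, for $P$ of degree $h$,
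\begin{equation}\label{dual}
\rk\big(P:F^{[j]}\to G^{[j+h]}\big)=\rk\big(P^*:G^{[m-j-h]}\to F^{[m-j]}\big).
\end{equation}
It also follows that
\begin{equation}\label{faith}
x\in F^{[i]},\quad x\Lambda^j=0,\quad i+j\leq m\quad\Longrightarrow\quad x=0.
\end{equation}

Put $M:=\sum_iM_ie_i$. Then $M^*=M$ and $K=M^2=K^*$. With $J:=\sum_iJ_ie_i$, the system \eqref{sigma} reads $K=-J\Sigma J^*$. The symmetric matrices \eqref{ext} commute if and only if $(\sum_iY_ie_i)^2=0$. With $C:=\sum_iC_ie_i$, this means
\begin{equation}\label{gcr}
K=-B^*B,\qquad CB=-BM,\qquad C^2=-BB^*.
\end{equation}

\begin{lem}\label{reg}
A $\Lambda$-map $B$ of degree one from $T$ to $E$ is regular if and only if $B^*$ is injective on $E^{[m-a]}$. If $B$ is regular, then:
\begin{enumerate}[label=(\roman*)]
\item $B(T^{[j-1]})=E^{[j]}$ for $j\geq a$, and $B^*$ is injective on $E^{[j]}$ for $j\leq m-a$.
\item For a $\Lambda$-map $P$ of degree at most $m-a$, each of $B^*P=0$ and $PB=0$ implies $P=0$.
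\item $B$ stays regular when some generators $e_i$ are deleted from $\Lambda$ and from $B$.
\end{enumerate}
\end{lem}
\begin{proof}
The first assertion follows from \eqref{dual}. For (i), multiply $B(T^{[a-1]})=E^{[a]}$ on the right by $\Lambda^{j-a}$ and use \eqref{dual} again. For (ii), apply (i) to the columns of $P$ or of $P^*$. For (iii), apply the surjective homomorphism that sends the deleted generators to $0$.
\end{proof}

The next lemma is a concrete form of the standard fact that $\Lambda$ is self-injective.

\begin{lem}\label{mult}
Let $h\in\{-1,0,1\}$ and $j\geq0$. Let $c:\Lambda^j\to G^{[j+h]}$ and $c':\Lambda^{j+1}\to G^{[j+h+1]}$ be linear, with $c(\omega)e_i=c'(\omega e_i)$ for all $\omega$ and $i$. Then there is $g\in G^{[h]}$ with $c(\omega)=g\omega$ for all $\omega$.
\end{lem}
\begin{proof}
Let $|I|=j$. For $i\in I$ we have $c(e_I)e_i=0$, so every monomial of $c(e_I)$ contains $e_i$. If $h=-1$, this forces $c=0$. Otherwise $c(e_I)=g_Ie_I$ for a unique $g_I\in G^{[h]}$ that involves no $e_i$ with $i\in I$.

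If $|I'|=j$ and $|I\cup I'|=j+1$, then $g_Ie_{I\cup I'}=c'(e_{I\cup I'})=g_{I'}e_{I\cup I'}$. So $e_H$ has the same coefficient in $g_I$ and in $g_{I'}$ whenever $|H|=h$ and $H$ is disjoint from $I\cup I'$. Any two $j$-sets disjoint from $H$ are joined by a chain of exchanges of one element, all avoiding $H$. Hence the coefficient of $e_H$ in $g_I$ is the same for all $I$ disjoint from $H$. Take it as the coefficient of $e_H$ in $g$, and take $0$ if there is no such $I$.
\end{proof}

\begin{lem}\label{div}
Let $B$ be a regular $\Lambda$-map from $T$ to $E$.
\begin{enumerate}[label=(\roman*)]
\item Let $h\in\{0,1\}$ and $m\geq2a+1$. If $x\in T^{[h+1]}$ and $x\Lambda^{a-h}\subseteq B^*(E^{[a]})$, then $x\in B^*(E^{[h]})$.
\item Let $h\in\{-1,0,1\}$ and $m\geq2a+h+1$. Let $P$ be a $\Lambda$-map of degree $h+1$ from $T$ to $E$, and suppose that $B^*P=QB$ for some $\Lambda$-map $Q$. Then $P=DB$ for a $\Lambda$-map $D$ of degree $h$. For $h=-1$ this means $P=0$.
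\end{enumerate}
\end{lem}
\begin{proof}
(i) The hypothesis also gives $x\Lambda^{a-h+1}\subseteq B^*(E^{[a+1]})$. Since $B^*$ is injective in degrees $a$ and $a+1$, the equations $B^*c(\omega)=x\omega$ and $B^*c'(\eta)=x\eta$ define linear maps on $\Lambda^{a-h}$ and $\Lambda^{a-h+1}$, and $c(\omega)e_i=c'(\omega e_i)$. By Lemma \ref{mult} there is $g\in E^{[h]}$ with $(x-B^*g)\Lambda^{a-h}=0$. Now use \eqref{faith}.

(ii) Let $x$ lie in $T^{[a-1]}$ or in $T^{[a]}$, with $Bx=0$. Then $B^*Px=0$. The degree of $Px$ is at most $a+h+1\leq m-a$, so $Px=0$. As $B$ maps onto $E^{[a]}$ and $E^{[a+1]}$, the assignment $Bx\mapsto Px$ defines linear maps $c$ on $E^{[a]}$ and $c'$ on $E^{[a+1]}$. They satisfy $c(y)e_i=c'(ye_i)$. Apply Lemma \ref{mult} to $\omega\mapsto c(\epsilon\otimes\omega)$ for each $\epsilon$ in a basis of $E$. It shows that $c$ is the action of a $\Lambda$-map $D$ of degree $h$. Then $P-DB$ vanishes on $T^{[a-1]}$, so it is zero by \eqref{faith}.
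\end{proof}

We can now solve the first equation in \eqref{gcr}.

\begin{prop}\label{gauss}
Let $m\geq2a+1$.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is free, then $J^*$ is regular and $K=-J\Sigma J^*$ for a unique matrix $\Sigma$, which is symmetric.
\item $K$ is positive if and only if $K=-B^*B$ for some regular $B$. Every such $B$ equals $O\Sigma^{1/2}J^*$ for a bijective isometry $O:\R^k\to E$, where $k=\dim\cE$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Put $F:=\R^k$. Freeness says that $K(T^{[a-1]})=J(F^{[a]})$ and that this space has dimension $k\binom ma$. Multiplying on the right by $\Lambda^{m-2a}$ gives
\[
K(T^{[m-a-1]})=J(F^{[m-a]}).
\]
By \eqref{dual} and $K^*=K$, the left side has dimension $k\binom ma=\dim F^{[m-a]}$. So $J$ is injective on $F^{[m-a]}$, and $J^*$ is regular.

For $u\in T$ we have $(Ku)\Lambda^{a-1}\subseteq J(F^{[a]})$, hence $Ku\in J(F^{[1]})$ by Lemma \ref{div}(i). Therefore $K=JP$ for a $\Lambda$-map $P$ of degree one. From $K=K^*$ we get $JP=P^*J^*$, and Lemma \ref{div}(ii) with $h=0$ gives $P=-\Sigma J^*$ for a matrix $\Sigma$. Two applications of Lemma \ref{reg}(ii) show that $\Sigma$ is unique. Since also $K=K^*=-J\Sigma^TJ^*$, it is symmetric.

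(ii) If $K$ is positive, take $B=\Sigma^{1/2}J^*$. Conversely, let $K=-B^*B$ with $B$ regular. Then $R=B^*(E^{[a]})$, and $\cE=B^*(E)$ by Lemma \ref{div}(i). As $B^*$ is injective on $E$ and on $E^{[a]}$, the map $K$ is free and $B^*=JG^T$ for an isomorphism $G:\R^k\to E$. Uniqueness gives $\Sigma=G^TG$. So $\Sigma$ is positive definite, and $O:=G\Sigma^{-1/2}$ is an isometry.
\end{proof}

The equations \eqref{gcr} have the shape of the equations of Gauss, Codazzi and Ricci for a submanifold. Thomas \cite{Tho} and Allendoerfer \cite{All} proved that the Gauss equation implies the other two when the type number is at least four. This is the model for the next proposition, and their hypothesis corresponds to $(a,m)=(1,4)$.

\begin{prop}\label{codazzi}
Let $m\geq2a+2$ and $K=-B^*B$ with $B$ regular. Then there are symmetric $C_1,\ldots,C_m$ such that the matrices \eqref{ext} commute.
\end{prop}
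\begin{proof}
Since $K=M^2$ commutes with $M$, we have
\[
B^*(BM)=(MB^*)B.
\]
By Lemma \ref{div}(ii) with $h=1$, there is a $\Lambda$-map $C$ of degree one with $BM=-CB$. Then $MB^*=-B^*C^*$, and the displayed identity becomes $B^*(C-C^*)B=0$. Lemma \ref{reg}(ii), used twice, gives $C=C^*$, so the $C_i$ are symmetric. Finally
\[
C^2B=-CBM=BM^2=-BB^*B,
\]
and Lemma \ref{reg}(ii) gives $C^2=-BB^*$. All of \eqref{gcr} holds.
\end{proof}

\begin{prop}\label{rigid}
Let $(Y_1,\ldots,Y_m)$ be a regular commuting extension of $(M_1,\ldots,M_m)$.
\begin{enumerate}[label=(\roman*)]
\item If $m\geq2a+1$, every regular commuting extension is equivalent to it.
\item If $m\geq2a$, a symmetric endomorphism of $T\oplus E$ that commutes with all $Y_i$ is determined by its compression.
\end{enumerate}
\end{prop}
\begin{proof}
(i) By Proposition \ref{gauss}(ii) we may assume that the two extensions have the same $B$. Then $CB=-BM$ determines $C$, by Lemma \ref{reg}(ii).

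(ii) Let $\left(\begin{smallmatrix}0&P^T\\P&D\end{smallmatrix}\right)$ commute with all $Y_i$. The upper left blocks give $B^*P=P^TB$, so $P=0$ by Lemma \ref{div}(ii) with $h=-1$. The lower left blocks then give $DB=0$, so $D=0$.
\end{proof}

\section{Minimal quadrature rules}

We return to $L$, with $1\leq a<m$ and $\kappa=\kappa_{a,m}(L)$. For maps $B_w:T\to E$ that depend linearly on the direction $w$, we write $B_\ell:=\sum_iB_{\ell_i}e_i$.

\begin{prop}\label{bound}
Let $(B_w)$ satisfy \eqref{g}. Then $\dim E\geq\kappa$. If $\dim E=\kappa$, then $B_\ell$ is regular for every maximal $\ell$. Conversely, if $m\geq2a$ and some $B_\ell$ is regular, then $\dim E=\kappa$.

In particular, every completion has rank at least $t+\kappa$, and every rule of degree $2d+1$ has at least $t+\kappa$ nodes.
\end{prop}
\begin{proof}
By \eqref{g} we have $K_\ell=-B_\ell^*B_\ell$, which on $T^{[a-1]}$ factors through $E^{[a]}$. So $\dim R_\ell\leq\binom ma\dim E$, and equality forces $B_\ell$ to be regular. If $B_\ell$ is regular and $a\leq m-a$, then equality holds by Lemma \ref{reg}(i). The last sentence follows from Lemma \ref{blocks}.
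\end{proof}

\begin{lem}\label{delta}
Suppose that some $B_\ell$ is regular. If vectors $\delta_w\in E$ satisfy $B_w^T\delta_v=B_v^T\delta_w$ for all directions $v,w$, then they all vanish.
\end{lem}
\begin{proof}
We have $B_\ell^*\sum_j\delta_{\ell_j}e_j=0$, so all $\delta_{\ell_j}$ vanish by Lemma \ref{reg}(i). For any $w$ it follows that $B_\ell^*\delta_w=\sum_iB_w^T\delta_{\ell_i}e_i=0$, so $\delta_w=0$.
\end{proof}

\begin{prop}\label{unique}
Let $m\geq2a+1$. Then $L$ has at most one rule of degree $2d+1$ with $t+\kappa$ nodes, and at most one completion of rank $t+\kappa$.
\end{prop}
\begin{proof}
Fix a maximal $\ell$. Two such rules give commuting extensions $(Y_w)$ and $(Y'_w)$, whose restrictions to $\ell$ are regular by Proposition \ref{bound}. By Proposition \ref{rigid}(i) we may assume $Y_{\ell_i}=Y'_{\ell_i}$ for all $i$. By Proposition \ref{rigid}(ii) we then have $Y_w=Y_w'$ for all $w$. The rules agree by Remark \ref{ruleext}.

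Now take two such completions, with maps $b_w,B_w$ and $b'_w,B'_w$ as in Lemma \ref{blocks}. By Propositions \ref{bound} and \ref{gauss}(ii) we may assume $E=E'$ and $B_\ell=B'_\ell$. For a direction $w$, equation \eqref{g} shows that $P:=B_w-B_w'$ satisfies $B_\ell^*P=P^TB_\ell$. So $P=0$ by Lemma \ref{div}(ii). For $p\in\RX_d$, equation \eqref{gp} now shows that Lemma \ref{delta} applies to $\delta_w:=b_w(p)-b'_w(p)$. Hence $b_w=b'_w$, and the completions agree by \eqref{top}.
\end{proof}

The rest of this section shows that the bound is attained by a large class of forms. It is not used in the proof of the Main Theorem.

\begin{dyn}
Let $m=2a+2\leq n$ and $\theta:=\sum_{i=1}^mX_ie_i$. Consider the space
\[
\cW:=\RX_d\otimes\Lambda^a+\theta\,(\RX_d\otimes\Lambda^{a-1})
\]
of polynomial maps $\R^n\to\Lambda^a$. A finite set $Z\subseteq\R^n$ is \emph{regular} if the evaluation map $\cW\to(\Lambda^a)^Z$ is surjective.
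\end{dyn}

\begin{lem}\label{regset}
Let $Z$ be regular. Suppose that a polynomial $p\in\RX_{d+1}$ satisfies $L(p^2)=0$ if and only if it vanishes on $Z$. Then $\rk H_L=|Z|=t+\kappa$. This applies in particular to every form given by positive weights on $Z$.
\end{lem}
\begin{proof}
The elements of $\cW$ have degree at most $d+1$, so the restriction $\RX_{d+1}\to\R^Z$ is onto. Take $\hat L=L$ in the proof of Lemma \ref{blocks}. As vector spaces, $V\cong\R^Z$ and $E\cong\R^Z/T$, and $B_w$ becomes multiplication by $w$ modulo $T$. So the regularity of $Z$ says that $B_\ell$ is regular for $\ell=(X_1,\ldots,X_m)$. Apply Proposition \ref{bound}.
\end{proof}

The next proof adapts the stationarity argument of Blomenhofer and Casarotti \cite{BC}, which goes back to \AA dlandsvik.

\begin{prop}\label{range}
Let $m=2a+2\leq n$, $\rho:=\binom ma$ and $\Delta:=\dim\theta(\RX_{=d}\otimes\Lambda^{a-1})$. If
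\[
N\leq s_d+\frac\Delta\rho-\frac{\rho-1}2,
\]
then the $N$-tuples of points that form a regular set contain a nonempty Zariski open set. We have $\Delta/\rho=r_d/4$ for $a=1$, and $\Delta/\rho\geq\frac a{a+3}(r_d-r_{d-1})$ in general. Hence, for fixed $d\geq1$, $\varepsilon>0$ and $a>3/\varepsilon$, every $N\leq(2-\varepsilon)s_d$ is allowed once $n$ is large.
\end{prop}
\begin{proof}
We have $\dim\cW=s_d\rho+\Delta$. Let $h_N$ be the largest rank of the evaluation of $\cW$ at $N$ points, and let $c_N:=h_{N+1}-h_N$. For a tuple $Z$ of points put
\[
F(Z):=\{\psi(0)\mid\psi\in\cW,\ \psi|_Z=0\}\subseteq\Lambda^a.
\]
The space $\cW$ is invariant under translations. So for generic $Z\in(\R^n)^N$, the evaluations at $Z$ and at $(Z,0)$ have ranks $h_N$ and $h_{N+1}$, and $\dim F(Z)=c_N$. Adding a point can only shrink $F(Z)$. Thus $\rho=c_0\geq c_1\geq\cdots$, and $\sum_Nc_N=\dim\cW$.

Suppose $c_N=c_{N+1}$ with $N\geq1$. For generic $z_1,\ldots,z_{2N}$ and $1\leq i\leq N$, inclusion and equality of dimensions give
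\[
F(z_i,\ldots,z_{i+N-1})=F(z_i,\ldots,z_{i+N})=F(z_{i+1},\ldots,z_{i+N}).
\]
Hence $F(z_1,\ldots,z_N)=F(z_{N+1},\ldots,z_{2N})$, so $F$ has a constant value $F_0$ on a nonempty Zariski open set. Let $g\in\mathrm{GL}_m(\R)$ act on $\Lambda$ and on the first $m$ coordinates of $\R^n$. Since $\theta(gz)=g\theta(z)$, we have $F(gZ)=gF(Z)$, and therefore $gF_0=F_0$. The representation $\Lambda^a$ is irreducible, so $c_N\in\{0,\rho\}$.

It follows that each of $1,\ldots,\rho-1$ occurs at most once among the $c_N$. If $\rho$ occurs $N_0$ times, then $s_d\rho+\Delta\leq N_0\rho+\rho(\rho-1)/2$, and $h_N=N\rho$ for $N\leq N_0$. This proves the first assertion.

For $a=1$ we have $\Delta=r_d$ and $\rho=4$. In general, exactness of the Koszul complex gives
\[
\Delta\geq r_d\binom m{a-1}-r_{d-1}\binom m{a-2}\geq(r_d-r_{d-1})\frac a{a+3}\,\rho.
\]
Finally, $r_d/s_d\to1$ and $r_{d-1}/s_d\to0$ as $n\to\infty$.
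\end{proof}

Since $\dim R_\ell\leq t\binom m{a-1}$, we always have $\kappa<t$ when $m\geq2a$. So this method cannot go beyond the factor $2$.

\section{Main Theorem}

\begin{main}\label{main}
Let $a\geq1$, $m\geq2a+2$ and $\kappa=\kappa_{a,m}(L)$. Then these conditions are equivalent:
\begin{enumerate}
\item $K_\ell$ is positive for every maximal $\ell$.
\item $K_\ell$ is positive for every $\ell$ in some nonempty open subset of $(\RX_{=1})^m$, in the euclidean topology.
\item $L$ has a quadrature rule of degree $2d+1$ with $t+\kappa$ nodes.
\item There is a positive semidefinite $\hat L\in\RX^*_{2d+2}$ with $\hat L=L$ on $\RX_{2d+1}$ and $\rk H_{\hat L}=t+\kappa$.
\item $W^TAW+Q$ is generalized Hankel for some $Q\succeq0$ of rank $\kappa$.
\end{enumerate}
When they hold, the rule, $\hat L$ and $Q$ are unique, the rule has the least possible number of nodes, and it is a rule of degree $2d+2$ for $\hat L$.
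\end{main}
\begin{proof}
Lemma \ref{schur} gives (4)$\Leftrightarrow$(5). The maximal tuples form a nonempty open set, so (1)$\Rightarrow$(2).

(3)$\Rightarrow$(4). The rule defines a completion of rank at most $t+\kappa$, and equality holds by Proposition \ref{bound}.

(4)$\Rightarrow$(1). Let $\ell$ be maximal. By Lemma \ref{blocks} and Proposition \ref{bound}, $K_\ell=-B_\ell^*B_\ell$ with $B_\ell$ regular. Apply Proposition \ref{gauss}(ii).

(2)$\Rightarrow$(3). The maximal tuples are open and dense. So we may assume that the open set is a product $\Omega_1\times\cdots\times\Omega_m$ and consists of maximal tuples. For each $\ell$ in it, freeness gives $\dim\cE_\ell=\kappa$. By Propositions \ref{gauss} and \ref{codazzi}, the tuple $(M_{\ell_1},\ldots,M_{\ell_m})$ has a regular commuting extension on $T\oplus E$ with $E:=\R^\kappa$. Fix one such $\ell$ and one such extension $(Y_1,\ldots,Y_m)$.

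We first extend all the $M_w$ at once. Let $\mathcal C$ be the vector space of symmetric endomorphisms of $T\oplus E$ that commute with $Y_1,\ldots,Y_{m-2}$. Since $m-2\geq2a$, compression is injective on $\mathcal C$, by Lemma \ref{reg}(iii) and Proposition \ref{rigid}(ii).

Let $u\in\Omega_m$ and $v\in\Omega_{m-1}$. Since $m-1\geq2a+1$, Proposition \ref{rigid}(i) applies to subtuples of length $m-1$. Thus, up to equivalence, the regular commuting extension for $(\ell_1,\ldots,\ell_{m-1},u)$ has the form $(Y_1,\ldots,Y_{m-1},Y')$. Applying the same proposition to the subtuple without position $m-1$, we may take the extension for $(\ell_1,\ldots,\ell_{m-2},v,u)$ in the form $(Y_1,\ldots,Y_{m-2},Y'',Y')$. So $M_u$ and $M_v$ are the compressions of two commuting elements $Y',Y''$ of $\mathcal C$.

The open set $\Omega_m$ spans $\RX_{=1}$. Hence every $M_w$ is the compression of a unique $Y_w\in\mathcal C$. This element is linear in $w$, and $Y_{\ell_i}=Y_i$. The bilinear map $(v,u)\mapsto[Y_v,Y_u]$ vanishes on $\Omega_{m-1}\times\Omega_m$, and so it vanishes identically. Therefore $(Y_w)$ is a commuting extension of $(M_w)$. Its lower left blocks $B_w$ satisfy \eqref{g}, and $B_\ell$ is regular.

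We next show that this extension reproduces $L$. Let $\deg p\leq d-1$. Then $M_w\overline p=\overline{wp}$, so $\langle M_vM_w\overline p,\overline q\rangle=L(vwpq)$ for all $q\in\RX_d$, and $[M_v,M_w]\overline p=0$. By \eqref{g}, Lemma \ref{delta} applies to $\delta_w:=B_w\overline p$. Thus $B_w\overline p=0$ and $Y_w\overline p=\overline{wp}$. Write $\underline Y:=(Y_{X_1},\ldots,Y_{X_n})$. Induction on the degree gives $p(\underline Y)\overline1=\overline p$ for all $p\in\RX_d$. For $p,q\in\RX_d$ it follows that
\[
\langle(X_jpq)(\underline Y)\overline1,\overline1\rangle=\langle Y_{X_j}\overline p,\overline q\rangle=\langle M_{X_j}\overline p,\overline q\rangle=L(X_jpq).
\]
Together with $\langle\overline1,\overline1\rangle=L(1)$, this gives $L(p)=\langle p(\underline Y)\overline1,\overline1\rangle$ on $\RX_{2d+1}$.

Choose an orthonormal basis $y_1,\ldots,y_{t+\kappa}$ of joint eigenvectors of $\underline Y$, with joint eigenvalues $z_i\in\R^n$. Then
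\begin{equation}\label{rule}
L(p)=\sum_{i=1}^{t+\kappa}\langle\overline1,y_i\rangle^2\,p(z_i)\qquad(p\in\RX_{2d+1}).
\end{equation}
No rule has fewer than $t+\kappa$ nodes, so the $z_i$ are distinct and the weights are positive. This proves (3).

Minimality and uniqueness follow from Propositions \ref{bound} and \ref{unique} and Lemma \ref{schur}. The completion defined by the rule has rank $t+\kappa$, so it equals $\hat L$.
\end{proof}

Curto and Fialkow \cite{CF} proved that a flat positive semidefinite form has a rule with $\rk H_L$ nodes. That is the case $k=0$ of the next result.

\begin{cor}\label{cf}
Let $\rk H_L=t+k$. Suppose that $\dim R_\ell=k\binom ma$ for some $a\geq1$, some $m\geq2a+2$ and one tuple $\ell$. Then $L$ has a rule of degree $2d+2$ with $\rk H_L$ nodes. In particular, this holds if the ranges of the six commutators of some four truncated GNS operators span a space of dimension $4k$.
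\end{cor}
\begin{proof}
The hypothesis gives $\kappa\geq k$, and Proposition \ref{bound} gives $\kappa\leq k$. So (4) holds with $\hat L=L$. For $a=1$, the dimension of $R_\ell$ is the codimension of the common kernel of the commutators. As they are skew-symmetric, this is the dimension of the sum of their ranges.
\end{proof}

\begin{rem}
The conditions of Main Theorem \ref{main} can hold with $\kappa>0$ only if $n\geq4$. Indeed, for $0\neq\epsilon\in E$ we have $B_\ell^*\epsilon=\sum_{j=1}^n(B_{X_j}^T\epsilon)\eta_j$ with $\eta_j\in\Lambda^1$. This element is annihilated by the product of a basis of the span of the $\eta_j$, so Lemma \ref{reg}(i) forces $n>m-a\geq3$. Example \ref{sharp} shows that the corresponding statement for three operators in three variables is false.
\end{rem}

\section{Algorithm for extracting minimizers}

In this section $a\geq1$ and $m\geq2a+2$. The following certificate extends the optimality criterion of \cite[Theorem 7.1]{LQ} from $\kappa=0$ to all $\kappa$.

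\begin{teor}\label{opt}
Let $L$ be an optimal solution of $(P_{2d+2})$ that satisfies the conditions of Main Theorem \ref{main}, and suppose that the nodes of its rule lie in $S$. If $\deg f\leq2d+1$ or $\rk H_L=t+\kappa$, then $L(f)=P^*$ and all $t+\kappa$ nodes are global minimizers of $(P)$.
\end{teor}
\begin{proof}
In either case the rule is exact for $f$, and its weights add up to $1$. Hence $P^*\geq L(f)=\sum_i\lambda_if(z_i)\geq P^*$. As all weights are positive, $f(z_i)=P^*$ for every $i$.
\end{proof}

\begin{algo}\label{algo}
The input is $L$, for instance an optimal solution of $(P_{2d+2})$.
\begin{enumerate}[label=\arabic*.]
\item Compute $T$ and the $M_{X_j}$. Draw $\ell$ from an absolutely continuous distribution.
\item Compute $R_\ell$ and $\cE_\ell$. If $K_\ell$ is free, solve \eqref{sigma}. If $K_\ell$ is not positive, report that there is no rule with $t+\kappa$ nodes, and stop.
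\item Put $B:=\Sigma^{1/2}J^*$, solve $CB=-BM$, and form $Y_1,\ldots,Y_m$ as in \eqref{ext}.
\item For each $j$, solve the linear system for a symmetric $Y_{X_j}$ with compression $M_{X_j}$ that commutes with $Y_1,\ldots,Y_m$.
\item Diagonalize the $Y_{X_j}$ simultaneously and return the rule \eqref{rule}. For a problem $(P)$, check the hypotheses of Theorem \ref{opt}.
\end{enumerate}
\end{algo}

\begin{prop}
In exact arithmetic, Algorithm \ref{algo} is correct with probability one. For fixed $a$ and $m$, all its matrices have size polynomial in $n$ and $s_d$.
\end{prop}
\begin{proof}
The tuples $\ell$ with $K_\ell$ positive form a semialgebraic set. If the conditions of the Main Theorem fail, this set has empty interior and hence measure zero. If they hold, $\ell$ is almost surely maximal, and $K_\ell$ is positive. By Propositions \ref{bound} and \ref{gauss}(ii), the commuting extension of the rule is equivalent to one with the $B$ of step 3. That extension solves the systems in steps 3 and 4, and their solutions are unique by Lemma \ref{reg}(ii) and Proposition \ref{rigid}(ii). The claim on sizes follows from $\dim(T\otimes\Lambda)\leq2^ms_d$ and $\kappa<s_d$.
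\end{proof}

\section{Examples}

\begin{ej}
Let $Z$ be a regular set with more than $s_d$ points, as provided by Proposition \ref{range}. Let $h_1,\ldots,h_r$ be a basis of the polynomials in $\RX_{d+1}$ that vanish on $Z$, and minimize $f:=\sum_jh_j^2$ over $\R^n$. The optimal solutions of $(P_{2d+2})$ are the feasible $L$ with $L(h_j^2)=0$ for all $j$. Those of largest rank have the same null space as the mean value over $Z$, so Lemma \ref{regset} applies to them. For each of them $\kappa=|Z|-t>0$. Thus it is not flat, and $W^TAW$ is not generalized Hankel. But $\rk H_L=t+\kappa$, so Theorem \ref{opt} certifies optimality, and Algorithm \ref{algo} returns $|Z|$ minimizers from this relaxation.
\end{ej}

\begin{ej}
Uniqueness can fail for $m=2a$. Let $n=2$, $d=1$, and let $L$ be the mean value over the unit circle. Then $t=3$ and $\kappa_{1,2}=1$. The vertices of every inscribed square carry a rule of degree $3$ with $4$ nodes.
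\end{ej}

\begin{ej}\label{sharp}
Existence can fail for $m=2a+1$. Let $n=m=3$, $a=1$ and $d=3$. We construct $L$ with $t=16$, $\kappa=2$ and $\rk H_L=18$ that has no rule of degree $7$ with $18$ nodes. The implications (5)$\Leftrightarrow$(4)$\Rightarrow$(1)$\Rightarrow$(2) in the Main Theorem only use $m\geq2a+1$, so this $L$ satisfies every condition except (3).

\emph{Step 1: a set of points.} We need $18$ points $(\xi_r,\eta_r)\in\R^2$ with distinct $\xi_r$ and two further properties. Regard $\xi$ and $\eta$ as vectors in $\R^{18}$, multiplied entrywise.
\begin{enumerate}[label=(\alph*)]
\item The $16$ vectors $\xi^i\eta^j$ with $0\leq i,j\leq3$ are independent.
\item If $u,u'$ is a basis of their orthogonal complement, then the eight vectors $gu,gu'$ with $g\in\{1,\xi,\eta,\xi\eta\}$ are independent.
\end{enumerate}
These properties persist under small perturbations, so we may ignore the requirement that the $\xi_r$ be distinct. Take $(4,0)$, $(4,1)$ and the points $(i,y)$ with $0\leq i\leq3$ and $y\in\Gamma_i$, where each $\Gamma_i\subseteq\R\setminus\{0,1\}$ has four elements. Put $\pi_i(s):=\prod_{y\in\Gamma_i}(s-y)$. Lagrange interpolation in one variable after the other proves (a), and gives a basis $u,u'$ with
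\[
u(i,y)=\frac{c_{i,y}\,\pi_i(0)}{(4-i)(0-y)},\qquad u'(i,y)=\frac{c_{i,y}\,\pi_i(1)}{(4-i)(1-y)},
\]
where $c_{i,y}\neq0$, and with $u(4,0)=u'(4,1)=-1$ and $u(4,1)=u'(4,0)=0$.

Suppose $gu+g'u'=0$, where $g,g'$ have degree at most one in each variable. Then $g(4,0)=g'(4,1)=0$. Expand $g$ at $(4,0)$ and $g'$ at $(4,1)$, and put $\varrho_i:=\pi_i(1)/\pi_i(0)$. The six remaining coefficients satisfy
\[
\Big(\alpha+\frac\beta{4-i}+\frac\delta{0-y}\Big)+\varrho_i\Big(\alpha'+\frac{\beta'}{4-i}+\frac{\delta'}{1-y}\Big)=0\qquad(0\leq i\leq3,\ y\in\Gamma_i).
\]
The functions $1$, $1/y$, $1/(1-y)$ are independent on $\Gamma_0$, so $\delta=\delta'=0$. The determinant of the remaining $4\times4$ system is a polynomial in $(\varrho_0,\ldots,\varrho_3)$ that does not vanish at $(0,0,1,1)$. As the $\Gamma_i$ vary, this tuple ranges over a set with interior points. For a suitable choice the determinant is nonzero, and (b) holds.

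\emph{Step 2: a noncommuting deformation.} For $\gamma\in\R$ and $u,u'\in\R^{18}$, define symmetric matrices $\sx:=\operatorname{diag}(\xi_r)$ and $\sy$ by
\[
\sy_{rr}:=\eta_r,\qquad\sy_{rs}:=\gamma\,\frac{u_ru'_s-u'_ru_s}{\xi_r-\xi_s}\quad(r\neq s).
\]
As for Calogero--Moser matrices, the commutator has small rank: $[\sx,\sy]=\gamma(uu'^T-u'u^T)$. Put $v_{ij}:=\sx^i\sy^j(1,\ldots,1)^T$ and consider the $32$ equations
\[
\langle v_{ij},u\rangle=\langle v_{ij},u'\rangle=0\qquad(0\leq i,j\leq3).
\]
At $\gamma=0$ they are linear in $(u,u')$ and have rank $32$, by (a). The implicit function theorem continues the solution of Step 1 to small $\gamma\neq0$. Then $[\sx,\sy]\neq0$, but $[\sx,\sy]v_{ij}=0$ for $i,j\leq3$. We always have $\sx v_{ij}=v_{i+1,j}$, and induction on $i$ gives $\sy v_{ij}=v_{i,j+1}$ for $i\leq4$ and $j\leq3$. As $\sx$ and $\sy$ are symmetric, for indices at most $4$ the number $\langle v_{ij},v_{i'j'}\rangle$ depends only on $(i+i',j+j')$.

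Define the linear map $\Phi:\RX_4\to\R^{18}$ by $\Phi(X_1^iX_2^jX_3^l):=v_{i+l,j+l}$. By the last observation there is a positive semidefinite $L\in\RX_8^*$ with $L(pq)=\langle\Phi(p),\Phi(q)\rangle$. For small $\gamma$, the space $T$ has the basis $v_{ij}$ with $i,j\leq3$, and its orthogonal complement $E$ in $\R^{18}$ is spanned by $u,u'$. Consider the map $T\to E^3$ that sends $v_{ij}$ to the projections of $v_{i+1,j}$, $v_{i,j+1}$ and $v_{i+1,j+1}$. It is onto at $\gamma=0$ by (b), and hence for small $\gamma$. So $\Phi$ is onto and $B_\ell$ is regular for $\ell=(X_1,X_2,X_3)$. By Proposition \ref{bound}, $t=16$, $\kappa=2$ and $\rk H_L=18$.

\emph{Step 3: there is no rule.} Suppose $L$ had a rule of degree $7$ with $18$ nodes. By Propositions \ref{bound} and \ref{unique}, the completion it defines is $L$. So $\Phi(p)\mapsto p$ identifies $\R^{18}$ with the functions on the nodes. Since $\Phi(X_3-X_1X_2)=0$, the vector $v_{ij}$ corresponds to $X_1^iX_2^j$ for $i,j\leq4$. The $v_{ij}$ with $i\leq3$ and $j\leq4$ span $\R^{18}$, because $B_{X_2}$ is onto, and on them $\sx$ acts as multiplication by $X_1$. Likewise the $v_{ij}$ with $i\leq4$ and $j\leq3$ span, and on them $\sy$ acts as multiplication by $X_2$. Thus $\sx$ and $\sy$ commute, a contradiction.
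\end{ej}

\end{document}
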